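# How to Discount Noisy Rewards: A Dichotomy at the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

One of $n$ boxes must be chosen. The boxes hold i.i.d. nonnegative rewards, and box $i$ is seen only through an estimate $y_i$ with Gaussian error of known standard deviation $\sigma_i>0$. Azizzadenesheli et al. showed that linear policies, which maximize $y_i-\gamma\sigma_i$, can lose a factor $\Omega(\log n)$ against the Bayes-optimal policy, however $\gamma$ is chosen. We ask which strictly increasing function $g(\sigma_i)$ should be subtracted instead. The multiplier $\gamma$ may depend on the observations and on the reward distribution.

If $g$ is a convex function of the variance $\sigma^2$, the worst-case loss is $O(\log n/\log\log n)$, and it is constant for monotone hazard rate (MHR) distributions. For every other $g$, it is polynomial in $n$, and $\Theta(\log n)$ for MHR distributions. The loss is $\Theta(n^{1/3}/\log^{1/6}n)$ for linear policies, $\Theta(\log n/\log\log n)$ for $g=\sigma^2$, and $\Theta(\sqrt{\log n/\log\log n})$ for $g=\sigma^p$ with fixed $p>2$. No fixed $g$ improves on the last order. Without knowledge of the distribution, the bound for linear policies is still attained, and a randomized variance discount loses $O(\log^2 n)$.

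## 1 Introduction

Imagine choosing among $n$ ads. Their click-through rates $x_1,\dots,x_n$ are independent draws from a distribution $\mathcal D$, and you see only predictions $y_i=x_i+\sigma_i z_i$, where the $z_i$ are standard normal and the $\sigma_i$ are known. The largest prediction often belongs to a poorly measured ad. Bax et al. [BKMR12] therefore proposed *linear* policies, which charge each ad for its noise and maximize $y_i-\gamma\sigma_i$.

Azizzadenesheli, Dang, Mehta, Psomas and Zhang [ADMPZ23] compared these policies with the optimal policy, which knows $\mathcal D$ and maximizes the posterior mean. They proved that linear policies can lose a factor $\Omega(\log n)$, even when $\mathcal D$ is MHR and $\gamma$ is an arbitrary function of the data. They then turned to policies that discard noisy boxes, and analyzed those under a small noise condition.

The negative result leaves the cause of the failure open. Is it a mistake to discount with one common multiplier, or is the standard deviation simply the wrong thing to subtract? For which functions $g$ does maximizing $y_i-\gamma g(\sigma_i)$ work?

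### 1.1 Our contribution

Let $\rho_g(n)$ be the worst-case ratio between the optimal reward and the reward of the best policy that discounts by $g$. The worst case is over all distributions and all positive noise vectors. As in the lower bound of [ADMPZ23], the multiplier is a function of the data and may be chosen after $\mathcal D$.

Our main result is a dichotomy: **a strictly increasing discount has subpolynomial loss if and only if it is convex in the variance.** The same condition characterizes constant loss for MHR distributions (Theorems 2, 4 and 5). For a fixed power $g(\sigma)=\sigma^p$ and large $n$, the ratios are as follows.

| Discount $\sigma^p$ | All distributions | MHR distributions |
|---|---|---|
| $0<p<1$ | $\Theta(n)$ | $\Theta(\log n)$ |
| $p=1$ | $\Theta(n^{1/3}/\log^{1/6}n)$ | $\Theta(\log n)$ |
| $1<p<2$ | $n^{\Theta(2-p)}$ | $\Theta(\log n)$ |
| $p=2$ | $\Theta(\log n/\log\log n)$ | at most $112$ |
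| $p>2$ | $\Theta(\sqrt{\log n/\log\log n})$ | at most $112$ |

For arbitrary distributions, the second row raises the lower bound of [ADMPZ23] from logarithmic to polynomial and matches it. In the third row we determine the exponent only up to absolute constant factors. The order in the last row is the best possible for any fixed discount (Theorem 3).

The variance appears for a geometric reason. A discounting policy can select only boxes on the upper convex hull of the points $(g(\sigma_i),y_i)$. When $\mathcal D$ has two atoms, the level curves of the posterior mean are straight lines in the $(\sigma^2,y)$ plane. If $g$ bends these lines the wrong way, two groups of poor boxes can hide a group of good ones (Section 3). A third atom puts a corner in the level curves, and this causes a smaller loss for every $g$ (Section 4). In Section 5 we bound how sharp such a corner can be, for every distribution, and obtain matching upper bounds.

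The separation between polynomial and polylogarithmic loss does not require knowledge of $\mathcal D$. A constant multiplier depending only on $n$ attains the bound for linear policies. For the variance discount, a random multiplier computed from the noise levels alone gives an $O(\log^2 n)$ approximation (Theorem 6).

### 1.2 Related Work

The closest work is [ADMPZ23]. All our lower bounds use its idea of placing useful boxes between a less noisy and a more noisy group. Its lower bound holds for each MHR distribution and under a small noise condition, whereas ours choose the distribution and the noise freely. Its positive results compete with a prophet under small noise. Ours compete with the optimal policy at all noise levels.

Mahdian, Mao and Wang [MMW22] subtract noise-dependent offsets to approximate the minimax regret for adversarial rewards. For that objective, symmetric noise needs no discount.

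Subtracting a multiple of the variance is an existing idea. Henderson and Newton [HN16] describe ranking rules by threshold curves in the variance–estimate plane. Kenney, He and Gu [KHG16] observe that an improper exponential prior has posterior mean $y-\gamma\sigma^2$, and recommend this rule using small-noise expansions and simulations. Empirical Bayes selection of many units is studied in [GK23, CH22]. We know of no earlier worst-case classification of discount functions.

Our upper bounds use thresholds that are exceeded by half a box in expectation. This device is standard in prophet inequalities and posted pricing [SC84, CHMS10], and also appears in [MMW22].

## 2 Preliminaries

Rewards $X_i$ are i.i.d. from a distribution $\mathcal D$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. Atoms are allowed. We observe $Y_i=X_i+\sigma_iZ_i$, where $\sigma_i>0$ and the $Z_i$ are independent standard normals. Write $t_i=\sigma_i^2$. Given an observation $y$ with noise variance $t$, the posterior is proportional to
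$$e^{xy/t-x^2/(2t)}\,\mathcal D(dx).$$
Let $m(t,y)$ be its mean. We call $\mathcal D$ MHR if it has a density whose hazard rate $h=f/(1-F)$ is nondecreasing on $\{F<1\}$.

**Policies and benchmarks.** The optimal policy earns $\mathrm{OPT}=\mathbb E[\max_i m(t_i,Y_i)]$. A *discount* is a strictly increasing function $g:(0,\infty)\to\mathbb R$. We write $G(t)=g(\sqrt t)$, and say that $g$ is *convex in the variance* if $G$ is convex.

A *$g$-policy* selects the box maximizing $y_i-\gamma(\boldsymbol\sigma,\boldsymbol y)g(\sigma_i)$, where the *multiplier* $\gamma$ is any measurable real function. Ties are broken by index. Let $\mathrm{BEST}_g$ be the supremum of the expected rewards of $g$-policies on a given instance.

**Definition 1.** $\rho_g(n)$ is the supremum of $\mathrm{OPT}/\mathrm{BEST}_g$ over instances with at most $n$ boxes. Restricting to MHR distributions gives $\rho_g^{\rm MHR}(n)$. For $g(\sigma)=\sigma^p$ we write $\rho_p$.

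Asymptotic statements are for $n\to\infty$ with $g$ fixed.

### 2.1 Technical Lemmas

Let $\phi$ be the standard normal density and $Q$ its upper tail.

**Lemma 1** ([Gor41, Bir42]). *The function $\phi/Q$ is increasing on $\mathbb R$, and $z\le\phi(z)/Q(z)\le z+1$ for $z\ge0$. Consequently, for $z,\eta\ge0$,*
$$Q(z)=\Theta\Big(\frac{e^{-z^2/2}}{1+z}\Big),\qquad Q(z)\le e^{-z^2/2},\qquad Q(z+\eta)\le e^{-z\eta}Q(z).$$

Throughout, $c=c_n$ is defined by $Q(c)=1/(4n)$. By Lemma 1,
$$e^{c^2/6}=\Theta(n^{1/3}/\log^{1/6}n).\tag{1}$$

**Lemma 2.** *Let $v\ge0$ be nondecreasing, and let $J$ be the box selected by a policy.*

(a) *$\mathbb E[v(X_i)\mid Y_i=y]$ is nondecreasing in $y$.*

(b) *For every set $I$ of boxes and all thresholds $s_i$,*
$$\mathbb E[v(X_J)\mathbf 1_{J\in I}]\le\max_{i\in I}\mathbb E[v(X_i)\mid Y_i=s_i]+\sum_{i\in I}\mathbb E[v(X_i)\mathbf 1_{Y_i>s_i}].$$

(c) *A $g$-policy with a constant multiplier earns at least $\mu$.*

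*Proof.* Raising $y$ reweights the posterior by an increasing function of $x$, which gives (a). For (b), condition on the observations, and apply (a) when $Y_J\le s_J$. For (c), $\Pr[J=i\mid X_i=x]$ is nondecreasing in $x$, so $\mathbb E[X_i\mathbf 1_{J=i}]\ge\mu\Pr[J=i]$. ∎

We always have $\mathbb E[\max_iX_i]\le n\mu$, and for MHR distributions $\mathbb E[\max_iX_i]\le(1+\ln n)\mu$ [BP96, ADMPZ23]. Part (c) therefore gives
$$\rho_g(n)\le n,\qquad \rho_g^{\rm MHR}(n)\le1+\ln n.\tag{2}$$

Our lower bounds use left, middle and right groups of boxes, with variances $t_L<t_M<t_R$. Their *chord weight* is
$$\theta=\frac{G(t_M)-G(t_L)}{G(t_R)-G(t_L)}\in(0,1).$$

**Lemma 3.** *Let $Y_L^*$ and $Y_R^*$ be the largest observations in the outer groups. A $g$-policy selects a middle box $i$ only if $Y_i\ge(1-\theta)Y_L^*+\theta Y_R^*$.*

*Proof.* Average the inequalities $Y_i-\gamma G(t_M)\ge Y_j^*-\gamma G(t_j)$, for $j=L,R$, with weights $1-\theta$ and $\theta$. The multiplier cancels. ∎

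For the upper bounds, a *curve* is a function $\lambda+\gamma G(t)$ with *slope* $\gamma\ge0$. An *envelope* is a vector $\boldsymbol s$ with $s_i=\min_kC_k(t_i)$ for finitely many curves $C_k$. Any concave nondecreasing function of $G(t)$ gives an envelope, by taking its tangents at the points $G(t_i)$. In particular, for $\gamma\ge0$:

- $(\lambda+\gamma t_i)_i$ is an envelope if $G$ is convex;
- $(\lambda+\gamma\sigma_i)_i$ is an envelope if $G$ is convex, or if $g=\sigma^p$ with $p\ge1$.

Define
$$N(\boldsymbol s)=\sum_i\Pr[Y_i>s_i],\qquad V(\boldsymbol s)=\sum_i\mathbb E[X_i\mathbf 1_{Y_i>s_i}].$$

**Lemma 4.** *Let $\boldsymbol s$ be an envelope. Suppose that every $g$-policy whose multiplier takes values among the slopes of its curves earns at most $A$. Then $V(\boldsymbol s)\le2A$ under either of the following conditions:*

(a) *$N(\boldsymbol s)\le1/2$.*

(b) *For some $\tau>8A$, $\ \sum_{i:\,m(t_i,s_i)<\tau}Q\big((s_i-\tau)/\sigma_i\big)\le1/4$.*

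*Proof.* (a) When exactly one box $i$ exceeds its threshold, use the slope of a curve $\lambda+\gamma G$ that attains the minimum at $t_i$. Box $i$ then scores more than $\lambda$, and every other box scores at most $\lambda$. For each $i$, the event that no other box exceeds its threshold is independent of box $i$ and has probability at least $1/2$. So this policy earns at least $V(\boldsymbol s)/2$.

(b) It suffices to rule out $N(\boldsymbol s)>1/2$. In that case, raise all thresholds by a common amount to get $\boldsymbol s'$ with $N(\boldsymbol s')=1/2$. If $m(t_i,s_i)\ge\tau$, box $i$ contributes at least $\tau\Pr[Y_i>s_i']$ to $V(\boldsymbol s')$. Otherwise it contributes at least
$$\tau\Pr[Y_i>s_i',\,X_i>\tau]\ge\tau\Big(\Pr[Y_i>s_i']-Q\big((s_i-\tau)/\sigma_i\big)\Big).$$
Thus $V(\boldsymbol s')\ge\tau/4>2A$, contradicting (a). ∎

## 3 Negative results for discounts that are not convex in the variance

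### 3.1 Warm-up: Linear and sublinear discounts

**Theorem 1.** *We have $\rho_1(n)=\Omega(n^{1/3}/\log^{1/6}n)$, and $\rho_p(n)=\Theta(n)$ for $0<p<1$.*

*Proof.* Take one left box with standard deviation $1/\Sigma$, $k$ middle boxes with standard deviation $1$, and $r=\lceil n/2\rceil$ right boxes with standard deviation $\Sigma$. Each reward is $x$ with probability $q$, and $0$ otherwise. We let $\Sigma\to\infty$ last.

The left box contributes at most $qx$ to any policy. The right group contributes at most $qx+o(1)$, since its posterior means converge boundedly to $qx$. Let $Z_0$ be the standardized noise of the left box, and $Z^*$ the largest standardized noise in the right group. By Lemma 3, a middle box $i$ with reward $x$ is selected only if
$$x+Z_i\ge(1-\theta)Z_0/\Sigma+\theta\Sigma Z^*,\qquad\text{where }\theta\sim\Sigma^{-p}.\tag{3}$$

Suppose $p<1$. The right side of (3) tends to $+\infty$ unless $Z^*\le0$. Take $k=\lfloor n/2\rfloor-1$ and $q=1/k$. Then $\limsup\mathrm{BEST}_g\le qx(2+k2^{-r})\le3x/k$. For large enough $x$, selecting the largest middle observation earns at least $x/2$. Together with (2), this proves the second claim.

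Suppose $p=1$. The right side of (3) tends to $Z^*$. Take
$$k=\lceil1/Q(2c/3)\rceil=n^{4/9+o(1)},\qquad x=c/3,\qquad q=e^{-c^2/6}.$$
By Lemma 1, $Q(z-x)/Q(z)$ increases in $z$. Treating $z\ge c$ and $z<c$ separately gives
$$Q(z-x)\le Q(c-x)\big(1+Q(z)/Q(c)\big).$$
Since $\mathbb E[Q(Z^*)]=1/(r+1)\le8Q(c)$, we get $k\,\mathbb E[Q(Z^*-x)]\le9kQ(2c/3)\le18$. Hence $\limsup\mathrm{BEST}_g\le20qx$.

On the other hand, some middle observation exceeds $2c/3$ with probability at least $1-1/e$. At $2c/3$ the likelihood ratio of $x$ to $0$ is $1/q$, so $m(1,2c/3)\ge x/2$. The ratio is therefore $\Omega(1/q)$, and (1) finishes the proof. ∎

### 3.2 General non-convex discounts

A single violation of convexity already causes a polynomial loss.

**Theorem 2.** *If $g$ is not convex in the variance, then $\rho_g(n)\ge n^{\Omega(1)}$ and $\rho_g^{\rm MHR}(n)=\Theta(\log n)$.*

Since $G$ is increasing and not convex, there are $t_L<t_M<t_R$ whose chord weight satisfies $\bar t:=(1-\theta)t_L+\theta t_R>t_M$. Fix $\delta\in(0,1)$ so small that
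$$(1-\delta)\bar t\ge\tfrac12\big(1+(1+3\delta)^2\big)t_M.\tag{4}$$
The group sizes are
$$n_L=\lceil e^{b^2t_L/2}\rceil,\qquad n_M=\lceil e^{(1+3\delta)^2b^2t_M/2}\rceil,\qquad n_R=\lceil e^{b^2t_R/2}\rceil,$$
where $b=\Theta(\sqrt{\log n})$ is chosen so that their sum is at most $n$.

**Lemma 5.** *For large $n$ and every $\mathcal D$, this instance has $\mathrm{BEST}_g\le8\Psi$, where $\Psi=\mathbb E[Xe^{bX}]$.*

*Proof.* For a box of variance $t$, the bound $\mathbf 1_{Y\ge s}\le e^{b(Y-s)}$ gives
$$\mathbb E[X\mathbf 1_{Y\ge s}]\le\Psi e^{b^2t/2-bs}.\tag{5}$$
Removing the decreasing factor $e^{-x^2/(2t)}$ from a posterior can only raise its mean, so $m(t,bt)\le\Psi/\mathbb E[e^{bX}]\le\Psi$. By (5) and Lemma 2(b) with thresholds $bt_L$ and $bt_R$, the outer groups contribute at most $5\Psi$.

Let $\mathcal E$ be the event that each outer group $j$ has a box with $\sigma_iZ_i\ge(1-\delta)bt_j$. Lemma 1 gives $n_jQ((1-\delta)b\sqrt{t_j})\ge n^{\Omega(1)}$, so $\Pr[\mathcal E^c]\le1/n$ for large $n$. This event is independent of the rewards, so outcomes outside $\mathcal E$ contribute at most $\mu\le\Psi$.

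On $\mathcal E$, a selected middle box has $Y_i\ge(1-\delta)b\bar t$, by Lemma 3. By (4) and (5), such boxes contribute at most $2\Psi$. ∎

*Proof of Theorem 2.* Put $y^*=(1+2\delta)bt_M$. For large $n$, with probability at least $1/2$, the noise alone lifts some middle observation above $y^*$. Thus $\mathrm{OPT}\ge m(t_M,y^*)/2$.

First let $\mathcal D$ be exponential with rate $(1+\delta)b$, so that $\Psi=(1+\delta)/(\delta^2b)$. The posterior at $(t_M,y^*)$ is a normal with mean $\delta bt_M$, conditioned to be positive. Hence $m(t_M,y^*)\ge\delta bt_M$, and the ratio is $\Omega(b^2)=\Omega(\log n)$. This matches (2).

Next let the reward be $x=2\delta bt_M$ with probability $q=e^{-(1+\delta)bx}$, and $0$ otherwise. The likelihood ratio at $y^*$ is $1/q$, so $m(t_M,y^*)\ge x/2$. Since $\Psi=xe^{-\delta bx}$, the ratio is at least $e^{2\delta^2b^2t_M}/32=n^{\Omega(1)}$. ∎

## 4 Negative results for all discounts

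**Theorem 3.**

(a) *Every discount satisfies $\rho_g(n)=\Omega(\sqrt{\log n/\log\log n})$.*

(b) *$\rho_2(n)=\Omega(\log n/\log\log n)$.*

(c) *There is an absolute constant $a_0>0$ such that $\rho_p(n)\ge n^{a_0(2-p)}$ for $1<p<2$ and $n\ge n_0(p)$.*

We use three reward values $0<\epsilon<b$. The best left observations will typically come from the value $\epsilon$, and the best right observations from $0$. Only in the middle group will $b$ be a likely explanation.

**Lemma 6.** *Let $b\ge1$, $K\ge2$, $\epsilon=b/K$ and $0<\Delta\le1/4$. Let $\theta$ be the chord weight of the variances $1-\Delta$, $1$, $1+\Delta$. Suppose that $\eta$ satisfies*
$$\frac{4\ln K}{b}\le\eta\le\frac b8,\qquad 2\eta\le\frac{\Delta\epsilon}4+\Big(\theta-\frac12\Big)\Delta\Big(7b-\frac\epsilon2\Big).\tag{6}$$
*Then some instance with $e^{O(b^2)}$ boxes has $\mathrm{OPT}/\mathrm{BEST}_g=\Omega(K)$. The implied constants are absolute.*

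*Proof.* Let $\Pr[X=a]$ be proportional to $e^{-4ba+a^2/2}$ for $a\in\{0,\epsilon,b\}$. Give the groups variances $1-\Delta$, $1$, $1+\Delta$ and thresholds
$$s_L=4b-\tfrac{\Delta(7b-\epsilon)}2-\eta,\qquad s_M=4b,\qquad s_R=4b+\tfrac{7b\Delta}2-\eta.$$
These lie in $[3b,5b]$, and (6) gives
$$(1-\theta)s_L+\theta s_R\ge4b+\eta.\tag{7}$$
Let $\pi_j$ be the probability that a box of group $j$ exceeds $s_j$. Take $n_M=\lceil1/\pi_M\rceil$, and $n_j=\lceil(\ln K)/\pi_j\rceil$ for $j=L,R$. Since $\pi_j\ge Q(6b)$ and $\ln K\le b^2$, there are $e^{O(b^2)}$ boxes.

The posterior at $(1,4b)$ is uniform on the three values. Hence $\mathrm{OPT}\ge(1-1/e)b/3$. It remains to show that a $g$-policy obtains the value $b$ with probability $O(1/K)$, for then it earns at most $\epsilon+O(b/K)=O(b/K)$.

The posterior log-odds of $b$ against $a$ at $(t,y)$ equal
$$\frac{b-a}{t}\Big(y-4b-(t-1)\frac{7b-a}2\Big).$$
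Use $a=\epsilon$ for the left group and $a=0$ for the right group. At $y=s_j$ the expression in parentheses equals $-\eta$, so the odds are at most $e^{-b\eta/2}\le K^{-2}$.

Conditioning on $Y>s_j$ instead of $Y=s_j$ multiplies these odds by the ratio of the values of $\phi/Q$ at $(s_j-a)/\sqrt{t_j}$ and $(s_j-b)/\sqrt{t_j}$. By Lemma 1 this ratio is at most $4$. Therefore
$$n_j\Pr[X=b,\,Y>s_j]\le4K^{-2}n_j\pi_j\le4/K.$$
By Lemma 2(b) with $v=\mathbf 1_{[b,\infty)}$, the policy obtains $b$ from an outer group with probability at most $9/K$.

Except with probability $2/K$, both outer groups have an observation above their threshold. Then Lemma 3 and (7) force a selected middle box to have $Y\ge4b+\eta$. By Lemma 1,
$$n_M\Pr[X=b,\,Y\ge4b+\eta]\le n_M\pi_Me^{-3b\eta}\le2/K.\qquad∎$$

*Proof of Theorem 3.* Take $b=\Theta(\sqrt{\log n})$ so that Lemma 6 uses at most $n$ boxes.

(a) By Theorem 2 we may assume that $G$ is convex. It then has a second-order Taylor expansion, with positive first derivative, at almost every point. Rescaling the argument of $g$ does not change $\rho_g$, so let $t=1$ be such a point. There is then a constant $B\ge1$ with $|\theta-1/2|\le B\Delta$ for all small $\Delta$. Take $\Delta=1/(56BK)$ and $\eta=\Delta\epsilon/16$. For large $K$, condition (6) holds whenever $K^2\ln K\le b^2/(3584B)$.

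(b) Here $\theta=1/2$. Take $\Delta=1/4$ and $\eta=b/(32K)$. Condition (6) holds whenever $K\ln K\le b^2/128$.

(c) Take $\Delta=1/4$. Applying the mean value theorem to $G(t)=t^{p/2}$ on $[3/4,5/4]$,
$$\theta-\frac12=\frac{2G(1)-G(3/4)-G(5/4)}{2\,(G(5/4)-G(3/4))}\ge\frac{\min|G''|}{16\max G'}\ge\frac{2-p}{100}.$$
So for large $n$, condition (6) holds with $\eta=(2-p)b/200$ and $K=e^{b\eta/4}$. ∎

## 5 Positive results for discounting

### 5.1 Arbitrary distributions

**Theorem 4.**

(a) *If $g$ is convex in the variance, then $\rho_g(n)=O(\log n/\log\log n)$.*

(b) *For $p>2$, $\rho_p(n)=O(\sqrt{\log n/\log\log n})$.*

(c) *For $1<p<2$, $\rho_p(n)=O(n^{4(2-p)})$.*

The main step is the following lemma. Starting from one observation whose truncated posterior mean exceeds $K\tau$, it finds an almost straight boundary above which all posterior means are at least $\tau$.

**Lemma 7.** *Let $K\ge4$ and $\tau,s>0$. Suppose that a box of variance $1$ satisfies $\mathbb E[X\mid Y=s,\,X\le s]>K\tau$. Then there is $\lambda\in[0,s/2]$ with the following property. If $0\le\eta s\le\ln(K/4)$ and $\beta=s-\lambda-\eta$, then for all $t>0$,*
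$$y\ge\lambda+\beta t+\frac{2s}K(1-t)^+\quad\Longrightarrow\quad m(t,y)\ge\tau.\tag{8}$$

*Proof.* Let $\pi$ be the law of $X$ given $Y=s$ and $X\le s$. Put $\xi=y/t-s$ and $\zeta=1/t-1$. On $[0,s]$, the posterior at $(t,y)$ is proportional to $e^{\xi x-\zeta x^2/2}\pi(dx)$. Since $s>\tau$, values above $s$ can only help. So it suffices to show that
$$\int(x-\tau)e^{\xi x-\zeta x^2/2}\,\pi(dx)\ge0.\tag{9}$$

Let $\nu(dx)=(x-\tau)\mathbf 1_{x\ge K\tau/2}\,\pi(dx)$. Values $x\ge K\tau/2$ contribute at least $K\tau/2$ to the mean of $\pi$, and they satisfy $x-\tau\ge x/2$. So $\nu$ has mass at least $K\tau/4$. Let $a_1,a_2$ be the first two moments of the normalized $\nu$. They satisfy
$$K\tau/2\le a_1\le s,\qquad a_1^2\le a_2\le sa_1.$$

By Jensen's inequality, the positive part of the integral in (9) is at least $(K\tau/4)e^{\xi a_1-\zeta a_2/2}$. The negative part is at most $\tau\max_{0\le x\le\tau}e^{\xi x-\zeta x^2/2}$. Thus (9) holds if, for every $x\in[0,\tau]$,
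$$(a_1-x)(\xi-\lambda_x\zeta)\ge-\ln(K/4),\qquad\text{where }\lambda_x=\frac{a_2-x^2}{2(a_1-x)}.$$
Since $0<a_1-x\le s$, it is enough that $\xi-\lambda_x\zeta\ge-\eta$.

Set $\lambda=\lambda_0\in[0,s/2]$. After multiplication by $t$, the last condition reads
$$y\ge\lambda+\beta t+(\lambda_x-\lambda)(1-t).$$
It follows from the hypothesis of (8), because
$$0\le\lambda_x-\lambda=\frac{x(a_2-xa_1)}{2a_1(a_1-x)}\le\frac{\tau s}{2(a_1-\tau)}\le\frac{2s}K.\qquad∎$$

*Proof of Theorem 4.* Let $A=\mathrm{BEST}_g$, $\tau=9A$ and $U=\sqrt{2\ln(4n)}$. Call an envelope *safe* if every $i$ satisfies
$$m(t_i,s_i)\ge\tau\qquad\text{or}\qquad s_i\ge\tau+U\sigma_i.$$
The vector $(\tau+U\sigma_i)_i$ is a safe envelope, and the minimum of two safe envelopes is safe. So the coordinatewise infimum $\hat{\boldsymbol s}$ of all safe envelopes is a decreasing limit of safe envelopes. Since $Q(U)\le1/(4n)$, Lemma 4(b) and monotone convergence give $V(\hat{\boldsymbol s})\le2A$.

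We will find $K\ge12$, of the order claimed in each part, such that
$$\mathbb E[X_i\mid Y_i=\hat s_i,\,X_i\le\hat s_i]\le K\tau\qquad\text{whenever }\Pr[X_i\le\hat s_i]>0.\tag{10}$$
To see that this suffices, split the optimal reward according to the selected box $i$.

- Outcomes with $Y_i>\hat s_i$ contribute at most $V(\hat{\boldsymbol s})$.
- Outcomes with $Y_i\le\hat s_i<X_i$ also contribute at most $V(\hat{\boldsymbol s})$. Indeed, given any reward above $\hat s_i$, the observation exceeds $\hat s_i$ with probability at least $1/2$.
- Outcomes with $X_i,Y_i\le\hat s_i$ contribute at most $K\tau$. This follows by conditioning on the observations and using (10), together with Lemma 2(a) for the truncated distribution.

Hence $\mathrm{OPT}\le(4+9K)A$.

Suppose that (10) fails for box $i$. Choose units in which $\sigma_i=1$, and write $s=\hat s_i$. The change of units preserves the forms of the lines and power curves used below. We have $K\tau<s\le\tau+U$, so $s\le2U$. Take $\lambda$ from Lemma 7. In each case we choose $\eta$, set $\beta=s-\lambda-\eta$, and construct a safe envelope $(C(t_j))_j$ with $C(1)<s$. This contradicts the definition of $\hat s_i$.

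*(a)* Take $\eta=3s/K$, so that $\beta\ge s/4$. Let
$$C(t)=\lambda+2s/K+\beta t.$$
This gives an envelope because $G$ is convex. It is safe by (8), and $C(1)=s-s/K$. The requirement on $\eta$ in Lemma 7 holds once $K\ln(K/4)\ge12U^2$. So $K=O(\log n/\log\log n)$ suffices.

*(b)* Let $\chi(t)=\frac2p(t^{p/2}-1)-(t-1)$. This function is strictly convex, with $\chi(1)=\chi'(1)=0$ and $\chi''(1)>0$. So there is $\kappa=\kappa(p)>0$ with $\chi(t)\ge\kappa\,((1-t)^+)^2$ for all $t>0$.

Take $\eta=8s/(\kappa K^2)$, with $K$ large enough that $\eta\le s/4$. Then $\beta\ge s/4$. Let
$$C(t)=\lambda+\beta t+\beta\chi(t)+\eta/2.$$
The terms linear in $t$ cancel, so $C$ is a curve. By the AM–GM inequality, $\beta\chi(t)+\eta/2\ge(2s/K)(1-t)^+$. Thus $C$ is safe by (8), and $C(1)=s-\eta/2$. The requirement on $\eta$ holds once $K^2\ln(K/4)\ge32U^2/\kappa$. So $K=O(\sqrt{\log n/\log\log n})$ suffices.

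*(c)* Take $\eta=(2-p)U+3s/K$, and let
$$C(t)=\lambda+2s/K+(\beta^+t)^{p-1}(U\sqrt t)^{2-p}.$$
The last term is a multiple of $t^{p/2}$, so $C$ is a curve. That term is a weighted geometric mean, and so is at least $\min(\beta^+t,U\sqrt t)$. Since $2s/K>\tau$, at every $t$ either (8) applies or $C(t)\ge\tau+U\sqrt t$. Thus $C$ is safe.

If $\beta<0$, then $C(1)\le s/2+2s/K<s$. Otherwise, weighted AM–GM gives
$$C(1)\le\lambda+2s/K+\beta+(2-p)U=s-s/K.$$
Finally, $\eta s\le4(2-p)\ln(4n)+12U^2/K$, so $K=12U^2+4e(4n)^{4(2-p)}$ suffices. ∎

### 5.2 MHR distributions

**Theorem 5.** *If $g$ is convex in the variance, then $\rho_g^{\rm MHR}(n)\le112$ for all $n$. For $g=\sigma^2$, this is achieved by a constant multiplier that depends on $\mathcal D$ and $\boldsymbol\sigma$.*

For MHR distributions, a single straight line has roughly the same value at every noise level.

**Lemma 8.** *Let $\mathcal D$ be MHR, and let $\lambda\ge e^2\mu$ satisfy $F(\lambda)<1$. Put $\gamma=h(\lambda)-1/\lambda$. Then $\gamma>0$, and a box of any variance $t$ satisfies*
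$$\lambda/7\le\mathbb E[X\mid Y>\lambda+\gamma t]\le2.2\lambda.$$

*Proof.* By the MHR property and Markov's inequality,
$$\lambda h(\lambda)\ge-\ln(1-F(\lambda))\ge\ln(\lambda/\mu)\ge2.$$
So $\gamma\ge1/\lambda$.

Put $s=\lambda+\gamma t$. The event $Y>s$ says that $X>s-\sqrt tZ$. Let $T$ have the law of $s-\sqrt tZ$ conditioned on this event. The MHR property gives $w^+\le\mathbb E[X\mid X>w]\le w^++\mu$, and hence
$$\mathbb E[T^+]\le\mathbb E[X\mid Y>s]\le\mathbb E[T^+]+\mu.$$

The density $\psi$ of $T$ is proportional to $(1-F(w))e^{-(w-s)^2/(2t)}$. With $h=0$ on the negative axis, almost everywhere on its support
$$(\ln\psi)'(w)=h(\lambda)-h(w)-\frac1\lambda+\frac{\lambda-w}t.$$
This derivative is at most $-1/\lambda$ for $w>\lambda$. So $\mathbb E[T^+]\le\mathbb E[T\mid T>\lambda]\le2\lambda$, which gives the upper bound.

The derivative is at least $-1/\lambda$ on $(0,\lambda)$, and at least $1/\lambda$ for $w<0$. So $T$ stochastically dominates the law with density proportional to $e^{-|w|/\lambda}\mathbf 1_{w\le\lambda}$. Therefore
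$$\mathbb E[T^+]\ge\frac{1-2/e}{2-1/e}\,\lambda\ge\frac\lambda7.\qquad∎$$

*Proof of Theorem 5.* Put $\lambda=\mathrm{OPT}/4$. Then $F(\lambda)<1$, since otherwise $\mathrm{OPT}\le\lambda$. If $\lambda<e^2\mu$, Lemma 2(c) gives a $30$-approximation.

Otherwise take $\gamma$ from Lemma 8, and consider the envelope $s_i=\lambda+\gamma t_i$. By Lemmas 2(a) and 8, $m(t_i,s_i)\le2.2\lambda$. Lemma 2(b) then gives
$$4\lambda=\mathrm{OPT}\le2.2\lambda\,(1+N(\boldsymbol s)),$$
so $N(\boldsymbol s)>1/2$. Raise all thresholds equally to get $\boldsymbol s'$ with $N(\boldsymbol s')=1/2$. This does not lower the conditional means, so $V(\boldsymbol s')\ge\lambda/14$. The policy of Lemma 4(a) earns at least $\lambda/28=\mathrm{OPT}/112$. When $g=\sigma^2$, the envelope is a single curve and the multiplier is constant. ∎

### 5.3 Multipliers that do not depend on the distribution

**Theorem 6.** *The following hold for every instance with $n\ge2$ boxes.*

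(a) *The linear policy with the constant multiplier $c=Q^{-1}(1/(4n))$ is an $O(n^{1/3}/\log^{1/6}n)$ approximation to $\mathrm{OPT}$.*

(b) *For $g=\sigma^2$, there is a list of at most $1+\log_2n$ nonnegative constant multipliers, depending only on $\boldsymbol\sigma$, that contains an $O(\log n)$ approximation for every $\mathcal D$. A uniformly random member of the list is an $O(\log^2n)$ approximation.*

The guarantees in (b) extend to every convex $G$, with data-dependent multipliers. If box $i$ uniquely maximizes $y_j-\gamma t_j$, then it uniquely maximizes $y_j-(\gamma/k)G(t_j)$, where $k>0$ is a subgradient of $G$ at $t_i$.

Both parts use a bound on $\mathrm{OPT}$ that is linear in $\mathcal D$. For $x\ge0$, define
$$W(x)=\sup\Big\{\sum_iQ(u_i-x/\sigma_i)\ :\ u_i\in[-\infty,c],\ \sum_iQ(u_i)\le\tfrac54\Big\}.$$

**Lemma 9.** *For every $\tau>0$,*
$$\mathrm{OPT}\le(c+1)^2\tau+e\cdot\mathbb E[X\,W(X-\tau)\mathbf 1_{X>\tau}].$$

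*Proof.* Let $w_i(x)$ be the probability that the optimal policy selects box $i$ when $X_i$ is set to $x$. It is nondecreasing in $x$, so $\sum_iw_i(0)\le\sum_i\mathbb E[w_i(X_i)]=1$. The numbers $u_i=\min(c,Q^{-1}(w_i(0)))$ are therefore feasible in the definition of $W$. By the Neyman–Pearson lemma, $w_i(x)\le Q(u_i-x/\sigma_i)$.

Rewards up to $(c+1)^2\tau$ contribute at most that amount. For larger $x$, it suffices to show that
$$Q(u_i-x/\sigma_i)\le e\,Q\big(u_i-(x-\tau)/\sigma_i\big).$$
If $(x-\tau)/\sigma_i\ge c$, the right side is at least $e/2$. Otherwise $\tau/\sigma_i<c\tau/(x-\tau)<1/(c+2)$, and the inequality follows because $\phi/Q\le c+1$ on $(-\infty,c]$. ∎

*Proof of Theorem 6.* (a) We first show that, for $u\le c$ and $z\ge0$,
$$Q(u-z)\le O(e^{c^2/6})\,\big(Q(u)+Q(c-z)\big).\tag{11}$$
Put $w=u-z\le c$. The smaller of $u$ and $c-z$ is at most $(c+w)/2$, so it suffices to bound $Q(w)/Q((c+w)/2)$. For $w\le0$, this ratio is at most $1/Q(c/2)=O(e^{c^2/6})$. For $w>0$, Lemma 1 bounds it by a constant times
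$$\frac{1+c}{1+w}\exp\Big(\frac{c^2}6-\frac38\Big(w-\frac c3\Big)^2\Big).$$
Since $(1+c)/(1+w)\le3+3|w-c/3|$, this proves (11).

Let $A\ge\mu$ be the reward of the policy, and put $\tau=9A$. Lemma 4(b), applied to the curve $\tau+c\sigma$, gives
$$\sum_i\mathbb E\big[X\,Q\big(c-(X-\tau)/\sigma_i\big)\big]\le2A.$$
Lemma 9 and (11) now give $\mathrm{OPT}\le9(c+1)^2A+O(e^{c^2/6})(\mu+A)$. The claim follows from (1).

(b) For $x>0$, let $\gamma_x$ be the least $\gamma\ge0$ with $\sum_iQ((x/2+\gamma t_i)/\sigma_i)\le1/4$. Define
$$W_x(z)=\sum_iQ\big((x/2+\gamma_xt_i-z)/\sigma_i\big).$$
At the observation $x/2+\gamma_xt_i$, the likelihood ratio of $x$ to $0$ equals $\ell=e^{\gamma_xx}$ for every box. So $Q(u-x/\sigma_i)-\ell Q(u)$ is maximized at $u=(x/2+\gamma_xt_i)/\sigma_i$, where it is nonnegative. Summing over $i$,
$$W(x)\le\tfrac54\ell+W_x(x),\qquad W_x(x)\ge\ell\,W_x(0).$$
Either $\ell=1$ or $W_x(0)=1/4$. In both cases $W(x)\le\frac54+6W_x(x)$.

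The function $W$ is nondecreasing and continuous, being a supremum of uniformly Lipschitz functions. It satisfies $W(0)\le5/4$ and $W\le n$. For each value $2^j$, $j\ge1$, that it attains, choose $x_j$ with $W(x_j)=2^j$. Our list consists of $0$ and the numbers $\gamma_{x_j}$. If $W(z)>2$, some $x_j\le z$ has $W(z)\le2W(x_j)$. Hence for all $z\ge0$,
$$W(z)\le\tfrac52+12\sum_jW_{x_j}(z).$$

Let $A\ge\mu$ be the largest reward of a multiplier in the list, and put $\tau=9A$. Lemma 4(b), applied to the curve $\tau+x_j/2+\gamma_{x_j}t$, gives $\mathbb E[X\,W_{x_j}(X-\tau)]\le2A$. By Lemma 9,
$$\mathrm{OPT}\le9(c+1)^2A+e\big(\tfrac52\mu+24A\log_2n\big)=O(\log n)\cdot A.$$
A uniformly random member of the list earns at least $A/(1+\log_2n)$. ∎
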